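# The Optimal Error Exponent for Identifying Unused RF Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive radio needs a list of unused channels rather than a reconstruction of the spectrum. We determine the best worst-case error exponent for this task over all non-adaptive, possibly randomized, sensing matrices and all detectors. The signal is block-sparse, every used channel exceeds a given signal-to-noise ratio (SNR), the dynamic range is unbounded, and white Gaussian noise enters before the sampler. The block length grows first and the number of channels second, and a growing number of unused channels may be left off the list. The exponent is explicit, and least matching pursuit (LMP) with a random matrix and a few extra iterations comes arbitrarily close to it. Channel-by-channel scanning is optimal at SNRs up to 0 dB. Between the Landau and Nyquist rates, however, the optimal exponent grows linearly with the SNR, while that of scanning grows logarithmically. For Gaussian signals, we find the exact SNR at which mixing channels starts to help. When nearly all whitespace is requested, we also find their exponent for every finite dynamic range.

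## I. Introduction

Devices that share radio-frequency (RF) spectrum must find idle channels before they transmit, and low-power devices must do so from few samples. A receiver can scan the channels individually, or it can mix many channels into each sample, as in compressive sensing (CS). Mixing covers more channels per sample, but it folds their noise together [2] and lets strong transmitters mask weak ones. It is therefore natural to ask which approach is better, and how reliable any linear receiver can be.

Yoo *et al.* [3] studied the detection of zeros from CS measurements and gave guarantees for a thresholding rule. Gönültaş *et al.* [1] derived a sufficient condition for that rule, which deteriorates with the dynamic range. They then proposed least matching pursuit (LMP) and evaluated it by simulation. Other work treats particular sparse matrix ensembles [4], independent random test designs [5], or receivers that observe one channel per sample [6].

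Closest in aim is the work of Cho, Xu, and Lai [7], who showed that mixing can improve the error exponent for identifying *all* anomalous variables. They assume known distributions and one measurement per independent realization, and they solve the design problem explicitly in special cases. To our knowledge, the optimal exponent for identifying unused channels has not been determined.

### A. Contributions

We determine this exponent for non-adaptive linear sensing with noise before the sampler, in the limit of long blocks and then many channels (Theorem 1). The converse covers every sensing matrix and every detector. The matching guarantee is for LMP. It holds for each fixed signal, with no restriction on waveforms or dynamic range.

We then compare the optimum with scanning and with exact support recovery. For Gaussian signals, Theorem 2 gives a necessary and sufficient condition for mixing to help. It also covers finite dynamic range when nearly all whitespace is requested.

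Several ingredients have precedents. Long blocks permit recovery near the Landau rate [9], and extra iterations are known to help greedy pursuit [10]. Lemma 1 uses the Gaussian tilting method for spherical integrals, as in [11]. The trace identity in Appendix D comes from the theory of linear multiuser receivers [12].

### B. Notation

We write $\mathbf A_i$ for the $i$th column block of $\mathbf A$, and $\mathbf A_{\mathcal T}$ for the blocks indexed by $\mathcal T$. The matrix $\boldsymbol\Pi_{\mathcal T}=\mathbf I-\mathbf A_{\mathcal T}\mathbf A_{\mathcal T}^\dagger$ projects onto the orthogonal complement of their span. Norms are Euclidean or spectral, and logarithms are natural. The symbol $c_0$ denotes a positive absolute constant that may change between occurrences.

## II. System Model and Least Matching Pursuit

We first define the detection task and its error exponent, and then recall LMP.

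### A. Block-Sparse Signals and Error Exponents

The spectrum $\mathbf x\in\mathbb C^{Bd}$ consists of $B$ channels $\mathbf x_i\in\mathbb C^d$. Fix an SNR $\rho>0$. The class $\mathcal X$ contains all $\mathbf x$ with at most $K$ nonzero (*used*) blocks, each satisfying $\|\mathbf x_i\|^2\ge\rho d$. The receiver observes

$$\mathbf y=\mathbf A(\mathbf x+\mathbf w),\qquad \mathbf w\sim\mathcal{CN}(\mathbf 0,\mathbf I),\tag{1}$$

where $\mathbf A$ has $M\le md$ rows. The matrix may be random, but it is drawn independently of $\mathbf x$ and $\mathbf w$.

A detector sees $(\mathbf A,\mathbf y)$ and names $L$ channels, where $K,L\ge1$ and $K+L\le B$. Its error probability is

$$P_e=\sup_{\mathbf x\in\mathcal X}\Pr\{\text{some named channel is used}\}.$$

Let $P^\star(d)$ be the infimum of $P_e$ over all matrix distributions and detectors. For fixed $(B,K,L,m)$, let $\underline E$ and $\overline E$ be the lower and upper limits of $-d^{-1}\log P^\star(d)$ as $d\to\infty$.

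**Definition 1.** A sequence of parameters $(B,K,L,m)$ is *wideband*, with occupancy $p\in[0,1]$ and rate $R\in(0,\infty)$, if

$$K+L\to\infty,\quad B-K-L\to\infty,\quad \frac K{K+L}\to p,\quad\frac m{K+L}\to R.$$

The surplus $B-K-L$ may grow arbitrarily slowly, so the list can contain almost all unused channels. In this normalization, $R=p$ is the Landau rate and $R=1$ is the Nyquist rate of $K+L$ channels.

### B. Least Matching Pursuit

LMP runs block orthogonal matching pursuit (BOMP) [8] and ranks the remaining channels by their accumulated correlations. For $L=1$, the following is the method of [1].

**Algorithm 1 (LMP).**

1. Input $\mathbf A_1,\dots,\mathbf A_n$, $\mathbf y$, $P$, and $L$. Set $\Omega_0=\varnothing$.
2. For $t=0,\dots,P-1$, compute $\mathbf r^t=\boldsymbol\Pi_{\Omega_t}\mathbf y$ and $\lambda_i^t=\|\mathbf A_i\mathbf A_i^\dagger\mathbf r^t\|$. Form $\Omega_{t+1}$ by adding the index $i\notin\Omega_t$ with the largest $\lambda_i^t$.
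3. Return the $L$ indices outside $\Omega_P$ with the smallest $\sum_t\lambda_i^t$.

## III. The Optimal Error Exponent

We now state the main theorem, followed by the two bounds from which it is obtained.

### A. Main Result

**Definition 2.** Let $\phi(t)=t-1-\log t$ and $D(\tau)=\log(1+\tau)-\tau/(1+\tau)$. For $\beta,\ell\in[0,1]$ and $\tau\ge0$, let

$$J(\beta,\ell)=\sup_{v>0}\{\beta D(v\ell)-\phi(\rho/v)\},$$

$$\Psi(\tau)=\max_{\theta>-1}\Big\{\log(1+\theta)-\theta+\frac{\tau\theta}{1+\theta}\Big\}.$$

The last maximum is attained at $\theta=(\sqrt{1+4\tau}-1)/2$. Call $(\beta,\ell)\in[0,1]^2$ *feasible* if

$$\beta\,\big(p+(1-p)\ell\big)\le R.\tag{2}$$

Let $F_0$ be the maximum of $J$ over feasible pairs. Let $\ell_1$ be the largest $\ell$ for which $(1,\ell)$ is feasible, or $0$ if there is none. Finally, set

$$F(p,R)=\max\{F_0,\ \Psi(\rho\ell_1)\}.$$

**Theorem 1.** *In model (1), along every wideband sequence with $(p,R)\ne(1,1)$, both $\underline E$ and $\overline E$ converge to $F(p,R)$. For every $\eta>0$, there is a constant $s$ such that LMP with $P=K+s$ and a random matrix of the form (3) below eventually has exponent at least $F(p,R)-\eta$.*

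The proof is in Appendix C. The parameter $\beta$ is the fraction of each channel's dimensions that is observed. The parameter $\ell$ is the fraction of the SNR that survives mixing and interference cancellation. Condition (2) says that an observed dimension costs one measurement in a used channel and $\ell$ measurements in an unused one. The term $\Psi$ appears separately because a signal can concentrate in unobserved dimensions whenever there are any.

### B. A Converse for All Matrices and Detectors

**Proposition 1.** *For all $(B,K,L,m)$,*

$$\overline E\le F\Big(\frac{K-1}{K-1+L},\ \frac m{K-1+L}\Big).$$

The proof is in Appendix A. It places $K-1$ strong transmitters so that every list of $L$ channels contains one that is either used or poorly observed.

### C. A Matching Guarantee for LMP

Fix $\beta,\ell\in(0,1]$ and an integer $s\ge1$. Put

$$n=K+L+2s,\quad P=K+s,\quad d'=\lfloor\beta d\rfloor,\quad M=Pd'+\lceil\ell(n-P)d'\rceil.$$

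Draw $\mathbf U\in\mathbb C^{d'\times d}$ and $\mathbf H=[\mathbf H_1,\dots,\mathbf H_n]\in\mathbb C^{M\times nd'}$ independently and uniformly among matrices with orthonormal rows. Set

$$\mathbf A_i=\mathbf H_i\mathbf U\quad(i\le n),\qquad\mathbf A_i=\mathbf 0\quad(i>n).\tag{3}$$

**Proposition 2.** *Let $E_0=J(\beta,\ell)$ if $\beta<1$, and $E_0=\Psi(\rho\ell)$ if $\beta=1$. For every $\eta>0$, there is $s=s(\rho,\beta,\ell,\eta)$ such that, for all $K$, $L$, and $B\ge n$, LMP on the first $n$ channels satisfies*

$$\liminf_{d\to\infty}-d^{-1}\log P_e\ge E_0-\eta.$$

The proof is in Appendix B. A used channel can survive $K+s$ iterations only if BOMP picks more than $s$ unused ones. With overwhelming probability, one of these has typical noise. Its selection forces every remaining correlation down to the noise floor, whatever the dynamic range.

The proof bounds the probability that *any* used channel survives. It therefore covers the averaged criterion of [1], but it does not show that averaging is needed.

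## IV. Results

We now compare the optimum with scanning and with support recovery, and then treat Gaussian signals. The two corollaries are proved in Appendix C.

### A. Mixing Versus Scanning

A *scanner* is a possibly random matrix each of whose rows involves only one channel.

**Corollary 1.** *Let $R<1$. The best exponent of a scanner converges to $J(R,1)$ along wideband sequences. If $\rho\le1$, then $F=J(R,1)$. As $\rho\to\infty$, we have $J(R,1)\sim R\log\rho$, whereas*

$$F\sim\frac Rp\log\rho\quad\text{if }R\le p,\qquad F\sim\frac{R-p}{1-p}\,\rho\quad\text{if }R>p.$$

Thus whitespace can be identified with exponentially small error at every positive rate. The Landau rate separates logarithmic from linear growth in the SNR. For $p=1/4$, $R=1/2$, and an SNR of 20 dB, the formulas give $F\approx24.6$ and $J(R,1)\approx1.96$.

### B. Whitespace Detection Versus Support Recovery

**Corollary 2.** *Let $B\to\infty$, $K/B\to p$, and $m/B\to R$, where $p<R<1$. For all matrices and estimators, the worst-case exponent for recovering the exact support is asymptotically at most $\max\{F_0,\rho\ell_1/4\}$.*

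At high SNR this bound equals $\rho\ell_1/4$, while $F\sim\rho\ell_1$. Leaving a vanishing fraction of the unused channels off the list therefore multiplies the exponent by at least $4-o(1)$ as $\rho\to\infty$.

### C. Gaussian Signals and Finite Dynamic Range

Now let the used blocks be independent $\mathcal{CN}(\mathbf 0,\gamma_i\mathbf I)$ vectors with unknown powers $\rho\le\gamma_i\le\Gamma$. The value $\Gamma=\infty$ means that there is no upper limit. The worst case is taken over the powers and over supports of size at most $K$. Define

$$c(\ell)=p\,\frac{(1+\Gamma)\ell}{1+\Gamma\ell}+(1-p)\ell,$$

with $c(\ell)=p+(1-p)\ell$ when $\Gamma=\infty$.

**Theorem 2.** *Consider Gaussian signals and a wideband sequence with $p<1$ and $R<1$. If $\Gamma<\infty$, assume also that $B/(K+L)\to1$. Then $\underline E$ and $\overline E$ converge to*

$$\max\{\beta D(\rho\ell):\ \beta,\ell\in[0,1],\ \beta c(\ell)\le R\}.\tag{4}$$

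*The best scanner has limiting exponent $RD(\rho)$. It is optimal if and only if*

$$\Big(1-p+\frac p{1+\Gamma}\Big)D(\rho)\le\Big(\frac\rho{1+\rho}\Big)^2.\tag{5}$$

The proof is in Appendix D. For $\Gamma=\infty$, LMP approaches (4). Mixing then helps above approximately 3.35 dB, 6.6 dB, and 11.2 dB for $p=0$, $1/4$, and $1/2$, respectively. For finite $\Gamma$, we approach (4) by a short preliminary scan followed by least matching on a ridge-regression residual.

## V. Conclusions

We have determined the optimal exponent for identifying unused channels from non-adaptive linear measurements, for long blocks, many channels, and noise before the sampler. With unbounded dynamic range, no matrix or detector asymptotically improves on LMP with the design (3).

Short blocks and adaptive measurements remain open. So does finite dynamic range when the signals are arbitrary or only part of the whitespace is requested. Our results also do not decide whether averaging the correlations helps when LMP runs at most $K$ iterations.

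## Appendix A: Proof of Proposition 1

For $\mathbf 0\preceq\mathbf G\preceq\mathbf I_d$ with eigenvalues $g_1\le\dots\le g_d$, define

$$\psi(\zeta,g)=\log\big(\rho(\zeta+g)\big)+\frac\zeta{\zeta+g}-\rho\zeta,\qquad I(\mathbf G)=\sup_{\zeta>-g_1}\frac1d\sum_k\psi(\zeta,g_k).$$

Direct substitution, with $1+\theta=\rho(\zeta+g)$ in the second identity, gives

$$\psi(1/v,g)=D(vg)-\phi(\rho/v),\qquad\max_{\zeta>-g}\psi(\zeta,g)=\Psi(\rho g).\tag{6}$$

Let $\mu$ be uniform on the shell $\rho d\le\|\boldsymbol\xi\|^2\le\rho d+1$ in $\mathbb C^d$, and put

$$\Lambda(\mathbf G,\mathbf h)=\int\exp\big(2\,\mathrm{Re}\,\boldsymbol\xi^H\mathbf h-\boldsymbol\xi^H\mathbf G\boldsymbol\xi\big)\,\mu(d\boldsymbol\xi).$$

**Lemma 1.** *If $\mathbf h\sim\mathcal{CN}(\mathbf 0,\mathbf G)$ and $\eta>0$, then $\Pr\{\Lambda\le e^{-d(I(\mathbf G)+\eta)}\}\to0$ as $d\to\infty$, uniformly in $\mathbf G$.*

*Proof.* Take $\mathbf G$ diagonal and fix $0<\epsilon<\min\{1,\rho/2\}$. With $a_k=\zeta+g_k$, the function

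$$W(\zeta)=\frac1d\sum_k\Big(\frac1{a_k}+\frac{g_k}{a_k^2}\Big)$$

decreases to zero. Choose the least $\zeta\ge\epsilon-g_1$ with $W(\zeta)\le\rho-\epsilon$. Then $|\zeta|\le\max\{1,4/\rho\}$, and either $a_1=\epsilon$ or $W(\zeta)=\rho-\epsilon$. The exponent in the integral equals

$$\zeta\|\boldsymbol\xi\|^2+\sum_k\frac{|h_k|^2}{a_k}-\sum_ka_k\Big|\xi_k-\frac{h_k}{a_k}\Big|^2.\tag{7}$$

Given $\mathbf h$, give $\boldsymbol\xi'=(\xi_2,\dots,\xi_d)$ independent $\mathcal{CN}(h_k/a_k,1/a_k)$ entries. Unconditionally, these entries are independent and centered, with variances $1/a_k+g_k/a_k^2\le2/\epsilon^2$. By Chebyshev's and Markov's inequalities, the following hold with probability tending to one over $\mathbf h$, uniformly in $\mathbf G$:

- The set $\mathcal Z=\{\boldsymbol\xi':|\|\boldsymbol\xi'\|^2/d-W(\zeta)|\le\epsilon\}$ has conditional probability at least $1/2$.
- $\sum_k|h_k|^2/a_k\ge\sum_kg_k/a_k-\epsilon d$.
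- $|h_1|^2/a_1\le\epsilon d$.

For $\boldsymbol\xi'\in\mathcal Z$, we have $\|\boldsymbol\xi'\|^2\le\rho d$. The values of $\xi_1$ that place $\boldsymbol\xi$ in the shell therefore form an annulus of area $\pi$. On it, $|\xi_1|^2\le(\rho-W(\zeta)+\epsilon)d+1$. In either case for $\zeta$, the $k=1$ term of the last sum in (7) is $O(\epsilon d+1)$, with a constant depending only on $\rho$.

The shell has volume at most $\pi^d(\rho d+1)^d/d!\le e^{1/\rho}(\pi e\rho)^d$. Integrating over $\mathcal Z$ and the annuli gives

$$\frac{\log\Lambda}d\ge\rho\zeta+\frac1d\sum_k\Big(\frac{g_k}{a_k}-\log a_k\Big)-\log(e\rho)-O(\epsilon)-o(1).$$

The main term is $-d^{-1}\sum_k\psi(\zeta,g_k)\ge-I(\mathbf G)$. Taking $\epsilon$ small completes the proof. ∎

**Lemma 2.** *If $p\operatorname{rank}\mathbf G+(1-p)\operatorname{tr}\mathbf G\le Rd$, then $I(\mathbf G)\le F(p,R)$. If $\mathbf G$ is also singular, then $I(\mathbf G)\le F_0$.*

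*Proof.* The case $\mathbf G=\mathbf 0$ is immediate. Otherwise, let $\beta_0=\operatorname{rank}\mathbf G/d$, and let $\bar g$ be the mean of the nonzero eigenvalues. The pair $(\beta_0,\bar g)$ is feasible.

A value $\zeta\le0$ is admissible only if $\beta_0=1$, and then $\bar g\le\ell_1$. In this case $\partial_g^2\psi=(\zeta-g)/(\zeta+g)^3<0$. Jensen's inequality and (6) bound the average of $\psi(\zeta,g_k)$ by $\Psi(\rho\bar g)\le\Psi(\rho\ell_1)$.

For $\zeta>0$, put $v=1/\zeta$. Since $D(0)=D'(0)=0$ and $D''(\tau)=(1-\tau)/(1+\tau)^3$, the ratio $D(\tau)/\tau$ increases up to a point $\tau_0\approx2.16$ and then decreases. Let $\ell_0=\min\{1,\tau_0/v\}$. The concave envelope of $g\mapsto D(vg)$ on $[0,1]$ is linear on $[0,\ell_0]$ and equals $D(vg)$ thereafter.

Jensen's inequality over the nonzero eigenvalues now gives $d^{-1}\sum_kD(vg_k)\le\beta D(v\ell)$, where $\ell=\max\{\bar g,\ell_0\}$ and $\beta=\beta_0\bar g/\ell$. This pair is feasible because $\beta\le\beta_0$ and $\beta\ell=\beta_0\bar g$. By (6), the average of $\psi(\zeta,g_k)$ is at most $F_0$. ∎

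*Proof of Proposition 1.* Only the row space of $\mathbf A$ matters in (1), so assume $\mathbf A\mathbf A^H=\mathbf I$. Let $\mathbf G_{\mathcal T,i}=\mathbf A_i^H\boldsymbol\Pi_{\mathcal T}\mathbf A_i$. Then $\mathbf 0\preceq\mathbf G_{\mathcal T,i}\preceq\mathbf I$, and

$$\sum_i\operatorname{tr}\mathbf G_{\mathcal T,i}=M-\operatorname{rank}\mathbf A_{\mathcal T},\qquad\operatorname{rank}\mathbf G_{\mathcal T,i}=\operatorname{rank}\mathbf A_{\mathcal T\cup\{i\}}-\operatorname{rank}\mathbf A_{\mathcal T}.$$

Build $\mathcal T(\mathbf A)$ in $K-1$ steps, each time adding a new channel with the largest rank increment. Let $r$ be the largest increment that remains. Increments cannot increase as the set grows, so $\operatorname{rank}\mathbf A_{\mathcal T(\mathbf A)}\ge(K-1)r$. Hence, for $\mathcal T=\mathcal T(\mathbf A)$, the channel of smallest trace in any list of $L$ channels satisfies

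$$(K-1)\operatorname{rank}\mathbf G_{\mathcal T,i}+L\operatorname{tr}\mathbf G_{\mathcal T,i}\le md.\tag{8}$$

The signal must not depend on $\mathbf A$, so we next select a fixed set. For $|\mathcal T|=K-1$, let $\mathbb P_{\mathcal T}^\Gamma$ be the law under which the blocks in $\mathcal T$ are independent $\mathcal{CN}(\mathbf 0,\Gamma\mathbf I)$ and all others vanish. For fixed $d$, this signal lies in $\mathcal X$ with probability tending to one as $\Gamma\to\infty$.

Let $\mathcal H_{\mathcal T,i}$ be the event that $\mathcal T(\mathbf A)=\mathcal T$, that (8) holds, and that $i$ is named. The law of $\mathbf A$ does not depend on $\mathcal T$, so

$$\sum_{\mathcal T,i}\mathbb P_{\mathcal T}^\Gamma(\mathcal H_{\mathcal T,i})\ge1.$$

Some fixed pair $(\mathcal T,i)$ therefore has probability at least $\kappa=1/(B2^B)$ along a sequence $\Gamma\to\infty$. If $i\in\mathcal T$, then $P_e\ge\kappa$.

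Otherwise, add an independent block $\mathbf x_i\sim\mu$. With $\boldsymbol\Sigma=\mathbf I+\Gamma\mathbf A_{\mathcal T}\mathbf A_{\mathcal T}^H$, the likelihood ratio of the new law of $(\mathbf A,\mathbf y)$ to the old one is

$$\Lambda(\mathbf A_i^H\boldsymbol\Sigma^{-1}\mathbf A_i,\ \mathbf A_i^H\boldsymbol\Sigma^{-1}\mathbf y).$$

Under the old law and given $\mathbf A$, the second argument is centered Gaussian with covariance equal to the first. As $\Gamma\to\infty$, we have $\boldsymbol\Sigma^{-1}\to\boldsymbol\Pi_{\mathcal T}$. The ratio thus converges in distribution to the variable of Lemma 1 with $\mathbf G=\mathbf G_{\mathcal T,i}$.

Let $F$ denote the bound in the proposition. By (8) and Lemma 2, $I(\mathbf G_{\mathcal T,i})\le F$ on $\mathcal H_{\mathcal T,i}$. For $d$ large, independently of the scheme, Lemma 1 shows that the part of this event on which the ratio is at most $e^{-d(F+\eta)}$ has limiting probability at most $\kappa/2$. Changing measure on the remaining part and letting $\Gamma\to\infty$ yields

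$$P_e\ge\tfrac\kappa2\,e^{-d(F+\eta)}.$$

Since $\eta>0$ is arbitrary, the claim follows. ∎

## Appendix B: Proof of Proposition 2

We use two standard facts [13], for $0<\epsilon<1$.

- **(F1)** If $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I_k)$, then $\Pr\{|\|\mathbf g\|^2-k|>\epsilon k\}\le2e^{-c_0\epsilon^2k}$. Consequently, a uniformly random rank-$k$ projector in $\mathbb C^N$ retains a fraction $(1\pm\epsilon)k/N$ of a fixed vector's energy, except with probability $4e^{-c_0\epsilon^2k}$.
- **(F2)** The unit sphere of $\mathbb C^k$ has a subset of at most $81^k$ points on which $\max|\mathbf u^H\mathbf X\mathbf u|\ge\|\mathbf X\|/2$ for every Hermitian $\mathbf X$.

Fix a small $\epsilon>0$. Constants in $O(\epsilon)$ and $O(\sqrt\epsilon)$ depend only on $\rho,\beta,\ell$. Call an event *negligible* if its probability is at most $Ce^{-(E_0+1)d}$, with $C$ independent of $d$ and $\mathbf x$. A union of negligible events is negligible if their number depends only on $n$. Whenever an exponent below grows linearly in $s$, we choose $s$ large enough to make the event negligible. These choices do not depend on $K$ or $L$.

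Put $\mathbf z_i=\mathbf U(\mathbf x_i+\mathbf w_i)$, so that $\mathbf y=\mathbf H\mathbf z$. The blocks $\mathbf A_i$ and $\mathbf H_i$ have the same range.

**Step 1: Normalization.** By (F1), (F2), and $M\ge sd'$, the eigenvalues of $\mathbf H_i^H\mathbf H_i$ lie in $(1\pm2\epsilon)M/(nd')$, except with probability $4\cdot81^{d'}e^{-c_0\epsilon^2sd'}$. Outside a negligible event, every iteration therefore picks a block that maximizes $\|\mathbf H_i^H\mathbf r^t\|^2$ up to a factor $1+O(\epsilon)$.

**Step 2: Residuals along a fixed list.** Fix a deterministic list $j_1,\dots,j_P$ of distinct indices. We will take a union bound over all such lists. For $0\le t<P$, let $\Omega_t=\{j_1,\dots,j_t\}$. Let $\mathcal V_t$ be the space of vectors vanishing on these blocks, of dimension $N_t=(n-t)d'\ge sd'$. Let $\mathbf z^t$ be the projection of $\mathbf z$ onto $\mathcal V_t$, and put $\nu_t=\|\mathbf z^t\|^2/N_t$.

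The matrix $\mathbf Q_t=\mathbf H^H\boldsymbol\Pi_{\Omega_t}\mathbf H$ projects onto $\operatorname{range}(\mathbf H^H)\cap\mathcal V_t$. This subspace is uniform in $\mathcal V_t$ and independent of $\mathbf z$. Its dimension is almost surely $M-td'=\ell^{(t)}N_t$, where $\ell^{(t)}\in[\ell,1]$.

If BOMP follows the list, then $\mathbf H^H\mathbf r^t=\mathbf Q_t\mathbf z$. With $b_t=\|\mathbf Q_t\mathbf z\|^2/\|\mathbf z^t\|^2$, we can write

$$\mathbf q^t:=\frac{\mathbf Q_t\mathbf z}{\sqrt{b_t}}=\sqrt{b_t}\,\mathbf z^t+\sqrt{(1-b_t)\nu_t}\,\mathbf u^t,\qquad\|\mathbf q^t\|^2=\nu_tN_t.\tag{9}$$

Here $\mathbf u^t$ lies on the sphere of radius $\sqrt{N_t}$ in $\mathcal V_t\cap(\mathbf z^t)^\perp$. If $M=nd'$, then $b_t=1$, and we draw the $\mathbf u^t$ independently and uniformly on their spheres.

We claim that $\mathbf u^t$ is uniform on its sphere given $(\mathbf U,\mathbf w)$ and the earlier blocks $\mathbf u^k_{j_{k+1}}$, $k<t$. Let $\mathbf V$ be any unitary matrix fixing $\mathbf z$ and every vector supported on $\Omega_t$. Replacing $\mathbf H$ by $\mathbf H\mathbf V^H$ preserves its law and replaces $\mathbf u^k$ by $\mathbf V\mathbf u^k$ for all $k\le t$. The earlier blocks are unchanged, and these matrices act transitively on the sphere. This proves the claim.

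On an enlarged probability space, we may thus write, for each $t$,

$$\mathbf u^t=\sqrt{N_t}\,\frac{\mathbf g-\alpha\mathbf z^t}{\|\mathbf g-\alpha\mathbf z^t\|},\qquad\alpha=\frac{(\mathbf z^t)^H\mathbf g}{\|\mathbf z^t\|^2},\tag{10}$$

where $\mathbf g$ is standard Gaussian in $\mathcal V_t$ and independent of $(\mathbf U,\mathbf w)$. Outside negligible events,

$$|b_t-\ell^{(t)}|\le\epsilon,\quad\nu_t\ge1-\epsilon,\quad\Big|\frac{\|\mathbf g-\alpha\mathbf z^t\|^2}{N_t}-1\Big|\le\epsilon,\quad|\alpha|^2\nu_t\le\epsilon^2.\tag{11}$$

The first three bounds follow from (F1), since shifting a standard Gaussian vector stochastically increases its norm. The last holds because $|\alpha|^2\nu_tN_t$ is exponential with mean one.

**Step 3: Few unused picks are atypical.** Consider a step $t$ for which $j=j_{t+1}$ is unused. Call it *typical* if

$$\|\mathbf z_j\|^2\le(1+\epsilon)d',\quad\|\mathbf u_j^t\|^2\le(1+\epsilon)d',\quad|\mathbf z_j^H\mathbf u_j^t|\le\epsilon\sqrt{d'}\,\|\mathbf z_j\|.$$

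The first condition fails independently for distinct unused channels, with probability at most $2e^{-c_0\epsilon^2d'}$ each.

Given $(\mathbf U,\mathbf w)$ and the earlier blocks, the other two fail with probability $O(e^{-c_0\epsilon^2d'})$. Indeed, $\mathbf u^t$ then has the law in (10), and block $j$ of $\mathbf g-\alpha\mathbf z^t$ is centered Gaussian with covariance at most $\mathbf I$.

If $s$ unused picks are atypical, at least $s/2$ violate the first condition or at least $s/2$ violate one of the others. Multiplying conditional probabilities bounds this event by $Ce^{-c_0\epsilon^2sd'/2}$, so it is negligible. At a typical step, (9) gives

$$\|\mathbf q_j^t\|^2\le(1+3\epsilon)\big(b_t+(1-b_t)\nu_t\big)d'.\tag{12}$$

**Step 4: A typical pick forces the noise floor.** Suppose that BOMP follows the list and leaves a used channel $i\le n$ unpicked. It then picks at least $P-(K-1)>s$ unused channels. Outside negligible events, one of these steps, say $t$, is typical.

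By Step 1, every block of $\mathbf q^t$ satisfies (12) with a factor $1+O(\epsilon)$. Averaging over the blocks outside $\Omega_t$ and using (9), we obtain

$$\nu_t\le(1+O(\epsilon))\big(b_t+(1-b_t)\nu_t\big).$$

Since $b_t\ge\ell-\epsilon$, this implies $\nu_t\le1+O(\epsilon)$. Hence $\|\mathbf q_i^t\|^2\le(1+O(\epsilon))d'$.

By (9)–(11), we now have $\mathbf q_i^t=a_1\mathbf z_i+a_2\mathbf g_i$, where

$$a_1=\sqrt{\ell^{(t)}}+O(\epsilon),\qquad a_2=\sqrt{1-\ell^{(t)}}+O(\sqrt\epsilon).$$

Also, $\|\mathbf g_i\|^2\le C_1d'$ outside a negligible event, for a constant $C_1(\rho,\beta,\ell)$. It follows that

$$\Big\|\sqrt{\ell^{(t)}}\,\mathbf U\mathbf x_i+\tilde{\mathbf w}\Big\|^2\le(1+\epsilon')d',\qquad\epsilon'=O(\sqrt\epsilon),\tag{13}$$

where $\tilde{\mathbf w}=\sqrt{\ell^{(t)}}\,\mathbf U\mathbf w_i+\sqrt{1-\ell^{(t)}}\,\mathbf g_i$. For each fixed list, $t$, and $i$, this vector is standard Gaussian and independent of $\mathbf U$.

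**Step 5: The probability of (13).** For $\theta\ge0$, the Chernoff bound and $\ell^{(t)}\ge\ell$ bound this probability by

$$e^{\theta(1+\epsilon')d'}(1+\theta)^{-d'}\;\mathbb E\exp\Big(-\frac{\theta\ell}{1+\theta}\|\mathbf U\mathbf x_i\|^2\Big).\tag{14}$$

If $\beta=1$, then $\|\mathbf U\mathbf x_i\|^2\ge\rho d$. The maximizing $\theta$ in Definition 2 gives exponent at least $\Psi(\rho\ell)-O(\epsilon')$.

If $\beta<1$, fix $v>0$ and take an independent $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,v\mathbf I_d)$. The ratio $\|\mathbf U\boldsymbol\xi\|/\|\boldsymbol\xi\|$ is independent of $\|\boldsymbol\xi\|$ and has the same law as $\|\mathbf U\mathbf x_i\|/\|\mathbf x_i\|$. Thus, for $a\ge0$,

$$\Pr\{\|\boldsymbol\xi\|^2\le\rho d\}\;\mathbb Ee^{-a\|\mathbf U\mathbf x_i\|^2}\le\mathbb Ee^{-a\|\mathbf U\boldsymbol\xi\|^2}=(1+av)^{-d'}.$$

The probability on the left is at least $e^{-\rho d/v}(\rho d/v)^d/d!=e^{-d\phi(\rho/v)-o(d)}$. Substituting in (14) with $\theta=v\ell/(1+v\ell)$ gives exponent at least $\beta D(v\ell)-\phi(\rho/v)-\epsilon'$. Taking the supremum over $v$ gives $J(\beta,\ell)-\epsilon'$.

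The union over lists, steps, and channels contributes a factor independent of $d$. Choosing $\epsilon$ small completes the proof. ∎

## Appendix C: Proofs of Theorem 1 and the Corollaries

The derivative of $\beta D(v\ell)-\phi(\rho/v)$ with respect to $\log v$ is

$$\beta\Big(\frac{v\ell}{1+v\ell}\Big)^2-1+\frac\rho v.\tag{15}$$

It is positive for $v<\rho$ and never exceeds $\rho/v$. Restricting $v$ to $[\rho,V]$ therefore changes $J$ by at most $\rho/V$, so $J$ is continuous on $[0,1]^2$. By compactness, $F_0$ is upper semicontinuous in $(p,R)$. The function $\ell_1$ is continuous except at $(1,1)$.

*Proof of Theorem 1.* The upper bound follows from Proposition 1 and these continuity properties.

To approach $F_0>0$, take a maximizing pair and decrease $\beta$ slightly. To approach $\Psi(\rho\ell_1)>0$, take $\beta=1$ and $\ell$ slightly below $\ell_1$. In both cases (2) is strict. The design (3) uses at most $\beta d(K+\ell L+2s)+1$ measurements, which is eventually at most $md$. Also, $B\ge K+L+2s$ eventually. Proposition 2 gives the lower bound. ∎

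*Proof of Corollary 1.* For a scanner, $\mathbf G_{\mathcal T,i}$ is a projector. By (8), its rank is at most $(R+o(1))d$, and (6) gives $I(\mathbf G_{\mathcal T,i})\le J(R+o(1),1)$. The proof of Proposition 1 then gives the converse. For $\ell=1$, the matrix (3) has the row space of a scanner, so Proposition 2 gives achievability.

Suppose that $\rho\le1$. Then (15) is negative for $v\ge2$. For $v\le2<\tau_0$ and feasible $(\beta,\ell)$,

$$\beta D(v\ell)\le\beta\ell D(v)\le RD(v).$$

Hence $F_0=J(R,1)$. If $\ell_1>0$, the maximizer of $\psi(\zeta,\ell_1)$ satisfies $\rho\zeta=1+\theta-\rho\ell_1>0$. By (6), $\Psi(\rho\ell_1)\le J(1,\ell_1)\le F_0$.

For $\rho\ge2$ and $\zeta>0$, we have $\psi(\zeta,1)\le\log\rho+(2-\rho)\zeta\le\log\rho$. Since $\phi\ge0$, it follows that

$$\beta D(\rho\ell)\le J(\beta,\ell)\le\beta\log\rho.$$

Thus $J(R,1)\sim R\log\rho$ and $F_0\le\log\rho$. If $R\le p$, feasibility forces $\beta\le R/p$, and this value is approached with small fixed $\ell>0$. If $R>p$, the claim follows from $\Psi(\tau)\sim\tau$. ∎

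*Proof of Corollary 2.* A support estimator yields a detector with $L=B-K$ and no larger error probability. Follow the proof of Proposition 1, with $F_0$ and $\ell_1$ evaluated at its parameters. Split $\mathcal H_{\mathcal T,i}$ according to whether $\mathbf G_{\mathcal T,i}$ is singular. One part has probability at least $\kappa/2$ along a subsequence in $\Gamma$.

If it is the singular part, Lemma 2 gives an error probability of at least $(\kappa/4)e^{-d(F_0+\eta)}$.

Otherwise, $i\notin\mathcal T$, and (8) gives $\operatorname{tr}\mathbf G_{\mathcal T,i}\le\ell_1d$ with probability at least $\kappa/2$. For such a matrix and $\boldsymbol\xi\sim\mu$, Markov's inequality gives

$$\delta:=\boldsymbol\xi^H\mathbf G_{\mathcal T,i}\boldsymbol\xi\le(1+\eta)\ell_1(\rho d+1)$$

with probability at least $\eta/(1+\eta)$. Even an estimator that is told $\boldsymbol\xi$ must distinguish $\mathbf x_i=\mathbf 0$ from $\mathbf x_i=\boldsymbol\xi$. As $\Gamma\to\infty$, the least average error of this Gaussian test tends to $\Pr\{\mathcal N(0,1)>\sqrt{\delta/2}\}$. The worst-case error is therefore at least $e^{-(1+\eta)\rho\ell_1d/4-o(d)}$. Let $\eta\to0$ and then $B\to\infty$. ∎

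## Appendix D: Proof of Theorem 2

**Unbounded dynamic range.** In Appendix A, take $\mu=\mathcal{CN}(\mathbf 0,\rho\mathbf I)$. In the eigenbasis of $\mathbf G$,

$$\log\Lambda=\sum_k\Big(\frac{\rho|h_k|^2}{1+\rho g_k}-\log(1+\rho g_k)\Big).$$

This has mean $-\sum_kD(\rho g_k)$ and variance at most $d$. Lemma 1 therefore holds with $I(\mathbf G)=d^{-1}\sum_kD(\rho g_k)$. The proof of Lemma 2 with $v=\rho$ then gives the converse.

Steps 1–4 of Appendix B do not use the minimum block energy. In (14), use $\mathbb Ee^{-a\|\mathbf U\mathbf x_i\|^2}\le(1+a\rho)^{-d'}$ and $\theta=\rho\ell/(1+\rho\ell)$. This gives exponent at least $\beta D(\rho\ell)-\epsilon'$, which proves (4) for $\Gamma=\infty$.

**Shape of the tradeoff.** Let $\omega(\ell)=\rho D'(\rho\ell)/c'(\ell)$. Then

$$\frac{\rho^2}{\omega(\ell)}=\frac{p(1+\Gamma)}\ell\Big(\frac{1+\rho\ell}{1+\Gamma\ell}\Big)^2+(1-p)\frac{(1+\rho\ell)^2}\ell,$$

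with the first term absent for $\Gamma=\infty$. Since $\Gamma\ge\rho$, that term is a product of nonnegative, nonincreasing, convex functions. The second term is also convex. Thus $\omega$ first increases and then, possibly, decreases.

For finite $\Gamma$, the concave envelope of the curve $(c(g),D(\rho g))$ is therefore a chord from the origin followed by the curve itself. By Jensen's inequality,

$$\frac1d\sum_kc(g_k)\le R\quad\Longrightarrow\quad\frac1d\sum_kD(\rho g_k)\le\max_{\beta c(\ell)\le R}\beta D(\rho\ell).\tag{16}$$

**Converse for finite $\Gamma$.** Assume $\mathbf A\mathbf A^H=\mathbf I$. Put $\boldsymbol\Sigma_{\mathcal T}=\mathbf I+\Gamma\mathbf A_{\mathcal T}\mathbf A_{\mathcal T}^H$, and now let $\mathbf G_{\mathcal T,i}=\mathbf A_i^H\boldsymbol\Sigma_{\mathcal T\setminus\{i\}}^{-1}\mathbf A_i$. Expanding $M=\operatorname{tr}(\boldsymbol\Sigma_{\mathcal T}^{-1}\boldsymbol\Sigma_{\mathcal T})$ and applying the matrix inversion lemma gives

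$$M=\sum_{i\notin\mathcal T}\operatorname{tr}\mathbf G_{\mathcal T,i}+(1+\Gamma)\sum_{i\in\mathcal T}\operatorname{tr}\big[\mathbf G_{\mathcal T,i}(\mathbf I+\Gamma\mathbf G_{\mathcal T,i})^{-1}\big].$$

Include each channel in $\mathcal T$ independently with probability $\tilde p<p$, or $\tilde p=0$ if $p=0$. Let $\tilde c$ be $c$ with $\tilde p$ in place of $p$. The matrix $\mathbf G_{\mathcal T,i}$ is independent of whether $i\in\mathcal T$, so

$$\mathbb E\sum_{i\notin\mathcal T}\operatorname{tr}\tilde c(\mathbf G_{\mathcal T,i})=(1-\tilde p)\,\mathbb E\sum_i\operatorname{tr}\tilde c(\mathbf G_{\mathcal T,i})=(1-\tilde p)M.$$

Since $K/B\to p$, we have $\Pr\{|\mathcal T|<K\}\to1$. Every $\mathbf A$ therefore has a set $\mathcal T(\mathbf A)$ of size less than $K$ for which the first sum is at most $(1-\tilde p+o(1))M$. Any list of $L$ channels either meets this set or contains an $i$ with

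$$\frac1d\operatorname{tr}\tilde c(\mathbf G_{\mathcal T,i})\le\frac{1-\tilde p}{1-p}R+o(1).$$

Use this alternative in place of (8) in the change of measure of Appendix A, with fixed $\Gamma$ and Gaussian $\mu$. Applying (16) and letting $\tilde p\to p$ proves the converse.

**Achievability for finite $\Gamma$.** Fix $0<\beta<1$ and $\ell>0$ with $\beta c(\ell)<R$. Then fix a small $\epsilon>0$ and a large $s$. Constants in $O(\epsilon)$ may now depend on $\Gamma$. Put $n=K+L+3s$ and $d'=\lfloor\beta d\rfloor$. Let $c_n$ be $c$ with occupancy $(K+s)/n$.

Measure $\lfloor\epsilon d\rfloor$ coordinates of each of the first $n$ channels directly. Collect $d'$ other noisy coordinates per channel in $\mathbf z$, and observe $\mathbf H\mathbf z$, where $\mathbf H$ has $M=\lceil c_n(\ell)nd'\rceil$ orthonormal rows. The total number of measurements is eventually at most $md$.

Let $\Omega$ contain the $K+s$ channels with the largest directly measured energy. Compute

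$$\mathbf q=\mathbf Q\mathbf z,\qquad\mathbf Q=\mathbf H^H(\mathbf I+\Gamma\mathbf H_\Omega\mathbf H_\Omega^H)^{-1}\mathbf H,$$

and name the $L$ channels outside $\Omega$ with the smallest $\|\mathbf q_i\|$.

*The preliminary scan.* Each channel's mean measured energy falls on the wrong side of $1+\rho/2$ independently, with probability exponentially small in $\epsilon d$. For large $s$, the event that $s$ channels do so is negligible, where now $E_0=\beta D(\rho\ell)$. Otherwise, $\Omega$ contains every channel above the threshold, so the set $\mathcal M$ of used channels outside $\Omega$ has fewer than $s$ elements. We condition on this scan, which is independent of $\mathbf z$.

*The choice of $\mathbf H$.* Let $\boldsymbol\Delta$ be diagonal, equal to $1+\Gamma$ on $\Omega$ and $1$ elsewhere. Then $\mathbf Q\boldsymbol\Delta\mathbf Q=\mathbf Q\preceq\mathbf I$ and $\operatorname{tr}(\mathbf Q\boldsymbol\Delta)=M$. Let $\mathbf C\preceq\boldsymbol\Delta$ be the covariance of $\mathbf z$ with the signals in $\mathcal M$ removed, and put $\mathbf S=\mathbf Q\mathbf C\mathbf Q\preceq\mathbf Q$. Let $a$ and $\sigma^2\le a$ be the mean diagonal entries of $\mathbf Q$ and $\mathbf S$ over the $N'=(L+2s)d'$ coordinates outside $\Omega$.

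For large $L$ and then large $d$, we can choose $\mathbf H$ so that

$$a\ge\ell-\epsilon,\qquad\|\mathbf Q_{\mathcal J\mathcal J}-a\mathbf I\|\le\epsilon,\qquad\|\mathbf S_{\mathcal J\mathcal J}-\sigma^2\mathbf I\|\le\epsilon\tag{17}$$

for all $\Omega$, all such $\mathbf C$, and all sets $\mathcal J$ of at most $2s$ channels outside $\Omega$.

To see this, draw $\mathbf H$ uniformly. The last condition is convex in $\mathbf C$, so it suffices to check block variances in $\{1,1+\Gamma\}$. The number of cases is then independent of $d$. We use the following concentration bound [14]: a 1-Lipschitz function on the unit sphere of $\mathbb C^N$, or on the unitary group $U(N)$ with the Frobenius metric, deviates from its mean by $\epsilon$ with probability at most $2e^{-c_0\epsilon^2N}$.

The restrictions of $\mathbf Q$ and $\mathbf S$ to the coordinates outside $\Omega$ have unitarily invariant laws. By concentration on the sphere and (F2), each norm bound in (17) fails with probability at most $2\cdot81^{2sd'}e^{-c_0\epsilon^2N'}$. For large $L$, this tends to zero with $d$.

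For the bound on $a$, take a coordinate $k$ in $\Omega$. Define $\tilde{\mathbf Q}$ like $\mathbf Q$, with column $k$ omitted from $\mathbf H_\Omega$, and put $\tilde a=\mathbb E\tilde Q_{kk}$. The Sherman–Morrison formula gives $Q_{kk}=\tilde Q_{kk}/(1+\Gamma\tilde Q_{kk})$. It also shows that $\tilde{\mathbf Q}-\mathbf Q$ is positive semidefinite, of rank at most one, and of norm at most one. By symmetry of the coordinates, $0\le\tilde a-\mathbb Ea\le1/N'$.

Taking expectations in $\operatorname{tr}(\mathbf Q\boldsymbol\Delta)=M$ and using Jensen's inequality gives $M\le nd'c_n(\tilde a)$. Hence $\tilde a\ge\ell$. Finally, $a$ is Lipschitz in $\mathbf H$ with a constant depending only on $\Gamma$, so $a-\mathbb Ea\to0$ in probability. This proves (17).

*The error probability.* For any set $\mathcal J$ of $s$ unused channels outside $\Omega$, (17) gives $\|\mathbf Q_{\mathcal J\mathcal M}\|\le\epsilon$. For $\epsilon\le1/\Gamma$ and $i\in\mathcal M$, it follows that

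$$\operatorname{Cov}(\mathbf q_{\mathcal J})\preceq(\sigma^2+2\epsilon)\mathbf I,\qquad\operatorname{Cov}(\mathbf q_i)\succeq(\sigma^2+\rho a^2-O(\epsilon))\mathbf I.$$

Suppose that $i\in\mathcal M$ is named. The $2s$ unnamed channels outside $\Omega$ include such a set $\mathcal J$, and each has a statistic at least as large as that of $i$. Therefore either $\|\mathbf q_{\mathcal J}\|^2\ge(\sigma^2+3\epsilon)sd'$ or $\|\mathbf q_i\|^2\le(\sigma^2+3\epsilon)d'$.

The first event is negligible by (F1). For the second, a standard Gaussian vector in $\mathbb C^{d'}$ satisfies $\Pr\{\|\mathbf g\|^2\le td'\}\le e^{-d'\phi(t)}$ for $t<1$. Since $\sigma^2/(\sigma^2+\rho a^2)\le1/(1+\rho a)$ and $\phi(1/(1+\tau))=D(\tau)$, the exponent is at least $\beta D(\rho\ell)-O(\epsilon)$. This proves (4).

**The scanning threshold.** For a scanner, the matrices $\mathbf G_{\mathcal T,i}$ are projectors, so both converses give $RD(\rho)$. LMP with $\ell=1$ approaches this value.

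The derivative of $D(\rho\ell)/c(\ell)$ has the sign of $f(\ell)=\omega(\ell)c(\ell)-D(\rho\ell)$. We have $f(0)=0$ and $f'=\omega'c$, so $f$ first increases and then, possibly, decreases.

If $f(1)\ge0$, the ratio is largest at $\ell=1$, and (4) equals $RD(\rho)$. If $f(1)<0$, taking $\ell$ slightly below one and $\beta=R/c(\ell)<1$ does strictly better. The inequality $f(1)\ge0$ is (5). ∎
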